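# Constrained Correlated Equilibria without Isolated Actions: Convexity Suffices Only in Lexicographic Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the existence theorem of Boufous et al. for constrained correlated equilibria extends beyond finite games. We consider finitely many players, continuous utilities and compact metric action sets without isolated points. First, we show that such a game has a constrained correlated equilibrium for every non-empty, weakly compact, convex set of feasible distributions if and only if it has a lexicographic potential, a mild generalization of a weighted potential. In that case convexity is not needed. Second, for every other game in this class, we construct such a feasible set with no ε-equilibrium for some ε > 0, whatever the correlation device, in pure or mixed strategies. The set can be given a non-empty interior in total variation. Third, for the two-player zero-sum games in this class, we determine the worst-case ε up to an absolute constant. Finally, we apply the characterization to mixed extensions of finite games and to Cournot duopoly.

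## I. Introduction

Boufous, El-Azouzi, Touati, Altman and Bouhtou [5] defined constrained correlated equilibria to combine Aumann's correlation devices [1], [2] with coupled constraints. In their main model, the distribution of the action profile must lie in a feasible set $\mathcal C$, and a deviation is allowed only if the resulting distribution remains in $\mathcal C$. Their Theorem 2 states that a finite game has an equilibrium whenever $\mathcal C$ is non-empty, compact and convex. They leave open the extension to infinite games and the study of other existence assumptions.

There are good reasons to expect an extension to continuous games. Such games have correlated equilibria when there are no constraints [7], [8]. Concave games have generalized Nash equilibria under a shared compact convex constraint on action profiles [15]. Moreover, the distributions over a compact set of profiles form a compact convex set on which utilities are continuous and affine. One might therefore expect at least approximate equilibria to exist.

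We show that this expectation fails for every game without isolated actions, apart from one narrow class. If a continuous game has a lexicographic potential, an equilibrium is found by maximization over any non-empty compact feasible set, convex or not. If it has none and no action is isolated, we construct a compact convex set $\mathcal C$ and an $\varepsilon>0$ such that, from every distribution in $\mathcal C$, some player has a feasible deviation gaining more than $\varepsilon$ (Theorem 1). Thus, on action sets such as intervals or simplices, requiring convexity does not enlarge the class of games for which existence is guaranteed. The failure survives a thickening of $\mathcal C$ in total variation and, with at least two players, occurs for an open dense set of utilities. For two-player zero-sum games, we also give upper and lower bounds on the worst-case $\varepsilon$ that agree up to a constant factor (Theorem 2).

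Section II reviews earlier work and credits the tools we use. Section III gives the model. Section IV treats lexicographic potential games. Section V contains the construction, the characterization and its consequences. Section VI gives examples, and Section VII discusses what remains open.

## II. Related Work

The closest work is [5], whose definitions we follow. We neither use nor contradict its existence theorem, since every action of a finite game is isolated. Bernasconi et al. [4] study finite games in which each player has her own cost constraints. They prove existence when every player has a strictly feasible deviation from every distribution, and they analyze equilibria through player-specific Lagrange multipliers, as we do. Ni, Maddux and Kamgarpour [14] give existence results for finite Markov games under Slater-type conditions. Bernasconi, Castiglioni, Celli and Farina [3] prove PPAD-completeness with player-specific constraints. Their reduction combines constraints with opposed interests to cancel the effect of correlation, and we use a variant of this idea. We know of no earlier characterization of the continuous games in which convex constraints guarantee existence.

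Weighted potentials and their characterization by cycles of length four are due to Monderer and Shapley [13]. Lexicographic potentials iterate their notion with some weights allowed to vanish; Uno's nested potentials [17] are another hierarchical extension. Hellman [9] and Simon and Tomkowicz [16] constructed Bayesian games without measurable approximate equilibria, in the interim and ex ante senses respectively. Those examples concern particular payoffs under a fixed information structure, whereas here the utilities are given and the device is arbitrary.

Our construction relies on a theorem of Lin and Sternfeld [11] on Lipschitz maps without approximate fixed points. We turn such a map into a game by the imitation method of McLennan and Tourky [12]. We remove randomization by an elementary argument in the tradition of Dvoretzky, Wald and Wolfowitz [6].

## III. Constrained correlated equilibria of continuous games

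A *continuous game* $G=(\mathcal N,(\mathcal A_i)_{i\in\mathcal N},(u_i)_{i\in\mathcal N})$ has a finite set of players, non-empty compact metric action sets, and continuous utilities on $\mathcal A=\prod_i\mathcal A_i$. The set $\Delta(\mathcal A)$ of Borel probability measures carries the weak topology, for which it is compact. Compactness always refers to this topology. We write $f(p)=\int f\,dp$.

### A. Constrained correlated equilibrium

A *correlation device* $d$ is a probability space $(\Omega,\mathcal F,q)$ with a sub-σ-algebra $\mathcal F_i$ for each player. It need not be finite. A strategy of player $i$ is an $\mathcal F_i$-measurable map $\alpha_i:\Omega\to\mathcal A_i$, and $p_\alpha$ denotes the law of the profile $\alpha$.

Every $p\in\Delta(\mathcal A)$ is the law of the identity profile on its *canonical device*, in which $\Omega=\mathcal A$, $q=p$, and player $i$ observes $a_i$.

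**Definition 1** (Constrained correlated ε-equilibrium). *Let $\mathcal C\subseteq\Delta(\mathcal A)$ and $\varepsilon\ge0$. A pair $(d,\alpha)$ is a constrained correlated $\varepsilon$-equilibrium for $\mathcal C$ if $p_\alpha\in\mathcal C$ and, for every player $i$ and strategy $\alpha_i'$,*

$$p_{(\alpha_i',\alpha_{-i})}\in\mathcal C\quad\Longrightarrow\quad u_i\big(p_{(\alpha_i',\alpha_{-i})}\big)\le u_i(p_\alpha)+\varepsilon .$$

*For $\varepsilon=0$, it is a constrained correlated equilibrium.*

A mixed strategy is an $\mathcal F_i$-measurable transition probability $\gamma_i$ from $\Omega$ to $\mathcal A_i$. Equilibria in mixed strategies are defined in the same way, using $p_\gamma=\int\bigotimes_i\gamma_i(\omega)\,dq(\omega)$.

### B. Unstable feasible sets

For a Borel map $\beta_i:\mathcal A_i\to\mathcal A_i$, let $z_{\beta_i,p}$ be the image of $p$ under $a\mapsto(\beta_i(a_i),a_{-i})$.

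**Definition 2** (Unstable set). *A non-empty set $\mathcal C\subseteq\Delta(\mathcal A)$ is $\varepsilon$-unstable if, for every $p\in\mathcal C$, there are a player $i$ and a Borel map $\beta_i$ such that*

$$z_{\beta_i,p}\in\mathcal C\qquad\text{and}\qquad u_i(z_{\beta_i,p})>u_i(p)+\varepsilon .$$

The composition argument of [5, Theorem 1] shows that instability defeats all devices at once.

**Lemma 1.** *If $\mathcal C$ is $\varepsilon$-unstable, then no device carries a constrained correlated $\varepsilon$-equilibrium for $\mathcal C$, in pure or mixed strategies.*

**Proof of Lemma 1.** Suppose $p=p_\alpha\in\mathcal C$, and take $i$ and $\beta_i$ from Definition 2. The deviation $\beta_i\circ\alpha_i$ induces $z_{\beta_i,p}$, so it is feasible and gains more than $\varepsilon$. For a mixed profile $\gamma$, replace each $\gamma_i(\omega)$ by its image under $\beta_i$. This induces $z_{\beta_i,p_\gamma}$. ∎

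## IV. Lexicographic potential games

This section describes the games for which existence holds.

**Definition 3** (Lexicographic potential). *A lexicographic potential of $G$ is a finite list of continuous functions $\Phi_1,\dots,\Phi_m$ on $\mathcal A$ with the following property. Each player $i$ has a rank $\operatorname{rk}(i)\in\{1,\dots,m\}$ and a weight $w_i>0$ such that none of the functions*

$$\Phi_1,\ \dots,\ \Phi_{\operatorname{rk}(i)-1},\qquad \Phi_{\operatorname{rk}(i)}-w_iu_i$$

*depends on $a_i$.*

For $m=1$ this is a weighted potential.

**Example.** Let there be two players, with $u_1$ depending only on $a_1$ and $u_2$ arbitrary. Then $(u_1,u_2)$ is a lexicographic potential.

The definition can be tested on $2\times2$ subgames. A *rectangle* $\square$ consists of two distinct players $i,j$, called its *movers*, actions $a_i^{+1},a_i^{-1}$ and $a_j^{+1},a_j^{-1}$, and fixed actions for the other players. Its corners are the profiles $a^\square(x,y)=(a_i^x,a_j^y,a_{-ij})$ for $x,y\in\{-1,1\}$. For a function $f$ on $\mathcal A$, put

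$$f^\square=\frac14\sum_{x,y}xy\,f\big(a^\square(x,y)\big).$$

Then

$$f\big(a^\square(x,y)\big)=f^\square xy+\text{an affine function of }(x,y).\tag{1}$$

Exchanging $a_i^{+1}$ and $a_i^{-1}$ changes the sign of every $f^\square$. We call this *reversing* the rectangle.

A non-empty set $R\subseteq\mathcal N$ is *balanced* if there is a non-zero vector $w\in\mathbb R_{\ge0}^R$ such that

$$w_iu_i^\square=w_ju_j^\square\qquad\text{for every rectangle with movers }i,j\in R.\tag{2}$$

In particular, singletons are balanced.

**Proposition 1.** *A continuous game has a lexicographic potential if and only if every non-empty set of players is balanced.*

**Proof of Proposition 1.** (⇒) Let $l$ be the smallest rank in $R$. For $i\in R$, set $w_i'=w_i$ if $\operatorname{rk}(i)=l$ and $w_i'=0$ otherwise. Then $\Phi_l-w_i'u_i$ does not depend on $a_i$. Hence $w_i'u_i^\square=\Phi_l^\square=w_j'u_j^\square$ for every rectangle with movers $i,j\in R$.

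(⇐) Let $w$ balance $R$, and number the players of $R$ as $1,\dots,n$. We first construct, following [13], a continuous function $\Phi$ such that $\Phi-w_iu_i$ does not depend on $a_i$ for any $i\in R$.

Fix a profile $a^0$. Let $a^{[l]}$ be obtained from $a$ by resetting coordinates $l+1,\dots,n$ to their values in $a^0$. Define

$$\Phi(a)=\sum_{l=1}^n w_l\big[u_l(a^{[l]})-u_l(a^{[l-1]})\big].$$

Suppose $a$ and $b$ differ only in coordinate $i\in R$, and put $D_l=u_i(a^{[l]})-u_i(b^{[l]})$. In $\Phi(a)-\Phi(b)$, the terms with $l<i$ vanish and the term $l=i$ equals $w_iD_i$. For $l>i$, the profiles $a^{[l]},a^{[l-1]},b^{[l]},b^{[l-1]}$ are the corners of a rectangle with movers $i,l$. By (2), term $l$ equals $w_i(D_l-D_{l-1})$. Thus

$$\Phi(a)-\Phi(b)=w_iD_n=w_i\big(u_i(a)-u_i(b)\big).$$

Apply this construction to $R=\mathcal N$ to obtain $\Phi_1$, and give rank 1 to the players of positive weight. The function $\Phi_1$ does not depend on the action of any remaining player, since her weight is zero. Repeat with the remaining players to obtain $\Phi_2$, and so on. Each step ranks at least one player, so the process ends with a lexicographic potential. ∎

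For these games, existence needs neither convexity nor an assumption on isolated points.

**Proposition 2.** *If a continuous game has a lexicographic potential, then it has a constrained correlated equilibrium for every non-empty compact $\mathcal C\subseteq\Delta(\mathcal A)$.*

**Proof of Proposition 2.** Maximize $\Phi_1$ over $\mathcal C$, then $\Phi_2$ over the maximizers, and so on. All these sets are non-empty and compact. Take $p$ in the last one, and use the identity profile on its canonical device.

A pure or mixed deviation of player $i$ induces a distribution $p'$ with the same marginal on $\mathcal A_{-i}$. Therefore $\Phi_l(p')=\Phi_l(p)$ for $l<\operatorname{rk}(i)$. If $p'\in\mathcal C$, the choice of $p$ gives

$$w_i\big(u_i(p')-u_i(p)\big)=\Phi_{\operatorname{rk}(i)}(p')-\Phi_{\operatorname{rk}(i)}(p)\le0.\qquad∎$$

## V. Convex constraints without approximate equilibria

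We now prove the converse. Our feasible set requires all players to encode a common random label in tiny variations of their actions. Two players then effectively choose functions of this label, so they can be made to play a bilinear game in infinite dimension that has no approximate Nash equilibrium.

Two obstacles remain. Correlation could restore an equilibrium, and we prevent this by giving the two players opposed interests in each correlation between them. These interests are created by a shared budget, which the players may value through different Lagrange multipliers. We therefore install finitely many copies of the bilinear game, so that one of them is effective for each multiplier vector that can arise. The absence of a lexicographic potential is what makes this possible.

### A. A bilinear game without approximate Nash equilibria

We use the following result.

**Theorem** (Lin and Sternfeld [11]). *If $K$ is a convex subset of a normed space and is not totally bounded, then there is a Lipschitz map $F:K\to K$ with $\inf_{s\in K}\|F(s)-s\|>0$.*

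In this subsection, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $\ell^2$. Let

$$K=\Big\{s\in\ell^2:\sum_l|s_l|\le1\Big\}.$$

This set is closed, bounded and convex. It contains the standard basis, so it is not totally bounded.

For $\xi\in\ell^2$ and $\eta=(\eta^1,\eta^2)\in\ell^2\times\ell^2$, define

$$U(\xi,\eta)=2\langle\xi,\eta^1\rangle-\langle\xi,\eta^2\rangle,\qquad V(\xi,\eta)=-\langle\xi,\eta^1\rangle+2\langle\xi,\eta^2\rangle .$$

Each inner product enters $U$ and $V$ with opposite signs.

**Lemma 2.** *There are non-empty closed convex sets $\mathcal X\subseteq K$ and $\mathcal Y\subseteq K\times K$, and a constant $\varepsilon_*>0$, such that every $(\xi,\eta)\in\mathcal X\times\mathcal Y$ satisfies*

$$\max\Big\{\sup_{\xi'\in\mathcal X}U(\xi',\eta)-U(\xi,\eta),\ \ \sup_{\eta'\in\mathcal Y}V(\xi,\eta')-V(\xi,\eta)\Big\}\ge\varepsilon_* .\tag{3}$$

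**Proof of Lemma 2.** Take an $L$-Lipschitz map $F:K\to K$ with $\|F(s)-s\|\ge\delta_0>0$ for all $s$. For $s,t\in K$, define

$$\phi(s)=\tfrac13\big(1,\|s\|^2,s_1,s_2,\dots\big),\qquad \psi(t)=\tfrac14\big(-\|t\|^2,-1,2t_1,2t_2,\dots\big).$$

Both sequences belong to $K$, and $\langle\phi(s),\psi(t)\rangle=-\|s-t\|^2/12$. Put

$$\chi(t)=\Big(\tfrac23\psi(F(t))+\tfrac13\psi(t),\ \ \tfrac13\psi(F(t))+\tfrac23\psi(t)\Big).$$

Then

$$U(\phi(s),\chi(t))=-\tfrac1{12}\|s-F(t)\|^2,\qquad V(\phi(s),\chi(t))=-\tfrac1{12}\|s-t\|^2 .$$

Let $\mathcal X$ and $\mathcal Y$ be the closed convex hulls of $\phi(K)$ and $\chi(K)$.

First suppose that $\xi=\mathbb E\phi(S)$ and $\eta=\mathbb E\chi(T)$, where $S,T$ are independent and take finitely many values in $K$. Expanding the squares shows that the deviation $\xi'=\phi(\mathbb EF(T))$ gains $D_1^2/12$ and the deviation $\eta'=\chi(\mathbb ES)$ gains $D_2^2/12$, where

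$$D_1=\big(\mathbb E\|S-\mathbb EF(T)\|^2\big)^{1/2},\qquad D_2=\big(\mathbb E\|T-\mathbb ES\|^2\big)^{1/2}.$$

Moreover,

$$\delta_0\le\|\mathbb ES-F(\mathbb ES)\|\le\|\mathbb ES-\mathbb EF(T)\|+\mathbb E\|F(T)-F(\mathbb ES)\|\le D_1+LD_2 .$$

Thus (3) holds at these points with $\varepsilon_*=\delta_0^2/(12(1+L)^2)$. They are dense in $\mathcal X\times\mathcal Y$, and the left side of (3) is Lipschitz because $\mathcal X$ and $\mathcal Y$ are bounded. Hence (3) holds everywhere. ∎

We fix $\mathcal X$, $\mathcal Y$ and $\varepsilon_*$ from now on. They do not depend on $G$.

### B. Covering the multipliers

A *module* consists of an ordered pair of distinct players $(i,j)$ and, for each $h\in\{1,2\}$, a rectangle $\square_h$ with movers $i,j$, a scale $\sigma_h>0$ and a price $\pi_h\in\mathbb R$.

For $\theta\in[0,1]^{\mathcal N}$, the module has a $2\times2$ matrix $M(\theta)$, with rows indexed by $k=i,j$ and entries

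$$M_{k,h}(\theta)=\sigma_h\big(\theta_ku_k^{\square_h}+(1-\theta_k)\pi_h\big).\tag{4}$$

Here $\theta_k$ and $1-\theta_k$ will be the weights that player $k$ puts on her utility and on the budget. We want $M(\theta)$ to be close to the coefficient matrix of $U$ and $V$,

$$M^*=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

**Lemma 3.** *Let $G$ be a continuous game with no lexicographic potential. After renumbering the players, $u_1$ depends on $a_1$, and there are $\tau>0$ and a finite family $\mathcal G$ of modules with the following property. Whenever $\theta\in[0,1]^{\mathcal N}$ and $|\theta_1-\frac12|\le\tau$, some module in $\mathcal G$ satisfies*

$$\max_{k,h}\big|M_{k,h}(\theta)-M^*_{k,h}\big|<\varepsilon_*/32 .\tag{5}$$

**Proof of Lemma 3.** By Proposition 1, there is a minimal non-empty set $R$ that is not balanced. Call one of its members player 1. If $u_1$ did not depend on $a_1$, giving weight one to player 1 and zero to the others would balance $R$. So $u_1$ depends on $a_1$.

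Fix $\theta$ with $\theta_1=\frac12$. We claim that, for some rectangle with movers $i,j\in R$, the vectors

$$\big(\theta_iu_i^\square,\ \theta_ju_j^\square\big)\qquad\text{and}\qquad(1-\theta_i,\ 1-\theta_j)\tag{6}$$

are linearly independent. Otherwise, every such rectangle satisfies

$$\theta_i(1-\theta_j)u_i^\square=\theta_j(1-\theta_i)u_j^\square .\tag{7}$$

Let $I=\{i\in R:\theta_i=1\}$. It is a proper subset of $R$, since $1\notin I$.

**Case 1.** If $I$ is empty, put $w_i=\theta_i/(1-\theta_i)$ for $i\in R$. Then $w_1=1$, and (7) shows that $w$ balances $R$.

**Case 2.** If $I$ is non-empty, minimality gives a vector $w$ balancing $I$. By (7), $u_i^\square=0$ whenever the movers are $i\in I$ and $j\in R\setminus I$. Extending $w$ by zero therefore balances $R$.

Both cases contradict the choice of $R$, which proves the claim.

Write column $h$ of $M^*$ as $s_h$ times the first vector in (6) plus $t_h$ times the second. The entries of the column have strictly opposite signs, while the second vector is non-negative, so $s_h\ne0$. Set $\sigma_h=|s_h|$ and $\pi_h=t_h/|s_h|$. Let $\square_h$ be $\square$ if $s_h>0$, and its reverse otherwise. This module has $M(\theta)=M^*$.

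For a fixed module, (5) defines a relatively open subset of $[0,1]^{\mathcal N}$. These subsets cover the compact slice $\{\theta_1=\frac12\}$, so finitely many do. The complement of their union is compact and disjoint from the slice, which gives $\tau$. ∎

### C. Constraints on a labelled game

Let $G$, $\tau$ and $\mathcal G$ be as in Lemma 3. A *cell* is an element of $\{0\}\cup(\mathcal G\times\{1,2\})$. In a cell $c$, each player $k$ chooses a sign $x_k\in\{-1,1\}$ that stands for an action $b_k(c,x_k)\in\mathcal A_k$. The resulting profile $b(c,x)$ is defined as follows.

- If $c=(g,h)$ and module $g$ has players $(i,j)$, then $b(c,x)=a^{\square_h}(x_i,x_j)$. Only these two signs matter. We write $i(c),j(c),\sigma_c,\pi_c$ for the data of this cell.
- If $c=0$, only player 1's sign matters. Choose two profiles that differ only in her action and give her different utilities. Order them so that $u_1(b(0,x))=\zeta x_1+\text{const}$ with $\zeta>0$.

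Give cell $c\neq0$ the mass $\mu_c=\kappa\sigma_c$, and put $\mu_0=1-\sum_{c\ne0}\mu_c$. Choose $\kappa>0$ small enough that

$$\mu_0\ge\tfrac12,\qquad \sum_{c\ne0}\mu_c|\pi_c|\le\zeta/4 .\tag{8}$$

Let $\mathbb S=\{-1,1\}^{\mathbb N}$ carry the fair coin-tossing measure $\nu$. A *label* is a triple $\lambda=(c,r,v)$ consisting of a cell and two points of $\mathbb S$. The labels form a compact metrizable space $\Lambda$. The coordinates $r_1,r_2,\dots$ will serve as an orthonormal system, and $v$ will be used only to remove randomization.

For a distribution $\rho$ on $\Lambda\times\{-1,1\}^{\mathcal N}$, write $\mathbb E_c$ for expectation conditional on cell $c$, and put

$$\widehat x_{k,c}=\big(\mathbb E_c[x_kr_l]\big)_{l\ge1}.$$

We impose three conditions on $\rho$.

**(C1)** The label has law $\mu\otimes\nu\otimes\nu$.

**(C2)** For each module $g$ with players $(i,j)$, we have $\mathbb E_c[x_i]=\mathbb E_c[x_j]=0$ in both of its cells, and

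$$\widehat x_{i,(g,1)}=\widehat x_{i,(g,2)}\in\mathcal X,\qquad \big(\widehat x_{j,(g,1)},\widehat x_{j,(g,2)}\big)\in\mathcal Y .$$

**(C3)** The budget is non-negative:

$$B(\rho):=\sum_{c\ne0}\mu_c\pi_c\,\mathbb E_c[x_{i(c)}x_{j(c)}]-\mu_0\zeta\,\mathbb E_0[x_1]\ \ge\ 0 .$$

Let $\mathcal M_0$ be the set defined by (C1) and (C2), and let $\mathcal M$ be the set defined by all three conditions. Utilities in the labelled game are

$$\bar u_k(\rho)=\int u_k(b(c,x))\,d\rho .$$

For $s\in K$, we say that a player *plays $s$ in cell $c$* if she draws her sign there with mean $\sum_l s_lr_l$, independently of all other signs given the label. The series converges uniformly and takes values in $[-1,1]$. If player $k$ does so under (C1), then

$$\mathbb E_c[x_k]=0,\qquad \widehat x_{k,c}=s,\qquad \mathbb E_c[x_kx_{k'}]=\langle s,\widehat x_{k',c}\rangle\quad(k'\ne k).\tag{9}$$

**Lemma 4.** *The set $\mathcal M$ is non-empty, compact and convex.*

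**Proof of Lemma 4.** Condition (C1) is closed and convex. Under it, the cell masses are fixed, so every conditional moment above is the integral of a continuous function. Thus (C2) and (C3) are convex, and (C3) is closed. The sets $\mathcal X$ and $\mathcal Y$ are bounded and weakly closed in Hilbert space, hence closed under coordinatewise limits. So (C2) is closed as well.

For non-emptiness, take $\xi\in\mathcal X$ and $\eta\in\mathcal Y$. In each cell $(g,h)$, let the first player of the module play $\xi$ and the second play $\eta^h$. Set $x_1=-1$ in cell 0. Then (C2) holds by (9), and $B\ge\zeta/4$ by (8). ∎

A *randomized deviation* of player $k$ is a Borel function $f(c,r,x_k)$ with values in $[-1,1]$. She keeps the label and replaces her sign by one whose mean, conditional on $(\lambda,x)$, is $f(c,r,x_k)$. Denote the resulting distribution by $\rho^f$. It is affine in $f$, and the choice $f=x_k$ leaves $\rho$ unchanged.

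The next proposition is the central step. Put

$$\varepsilon_0=\min\{\tau\zeta/2,\ \kappa\varepsilon_*/8\}.\tag{10}$$

**Proposition 3.** *For every $\rho\in\mathcal M$, some player $k$ has a randomized deviation $f$ such that $\rho^f\in\mathcal M$ and $\bar u_k(\rho^f)>\bar u_k(\rho)+\varepsilon_0$.*

**Proof of Proposition 3.** Suppose that $\rho\in\mathcal M$ admits no such deviation.

**Step 1: each player has a multiplier.** Let $\mathcal D_k$ be the set of randomized deviations of player $k$ with $\rho^f\in\mathcal M_0$. The set

$$\big\{\big(\bar u_k(\rho^f)-\bar u_k(\rho),\ B(\rho^f)\big):f\in\mathcal D_k\big\}\subseteq\mathbb R^2$$

is non-empty, convex and disjoint from $(\varepsilon_0,\infty)\times(0,\infty)$. Separate these two sets by a line. Its normal can be taken non-negative, so there is $\theta_k\in[0,1]$ such that

$$\theta_k\big(\bar u_k(\rho^f)-\bar u_k(\rho)\big)+(1-\theta_k)B(\rho^f)\le\theta_k\varepsilon_0\le\varepsilon_0\qquad(f\in\mathcal D_k).\tag{11}$$

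Put $\tilde u_k=\theta_k\bar u_k+(1-\theta_k)B$. Since $B(\rho)\ge0$, it follows that

$$\tilde u_k(\rho^f)-\tilde u_k(\rho)\le\varepsilon_0\qquad(f\in\mathcal D_k).\tag{12}$$

**Step 2: player 1's multiplier is close to $\frac12$.** Write $B(\rho)=\mu_0\zeta(t^*-t)$, where $t=\mathbb E_0[x_1]$. By (8), $|t^*|\le\frac12$, and by (C3), $t\le t^*$.

Let player 1 use the constant mean $t^*\pm\frac12$ in cell 0 and keep her sign elsewhere. Both deviations belong to $\mathcal D_1$. Her utility changes by at least $\pm\mu_0\zeta/2$, and the budget becomes $\mp\mu_0\zeta/2$. Hence (11) gives

$$\pm(2\theta_1-1)\,\mu_0\zeta/2\le\varepsilon_0 .$$

Therefore $|\theta_1-\frac12|\le2\varepsilon_0/\zeta\le\tau$. By Lemma 3, some module $g\in\mathcal G$, with players $(i,j)$, satisfies (5) at this $\theta$.

**Step 3: the incentives in this module are close to those of $M^*$.** Put $e_h=\mathbb E_{(g,h)}[x_ix_j]$. Let $k\in\{i,j\}$, and let $f\in\mathcal D_k$ keep the sign outside the two cells of $g$. Write $e_h'$ for the values of $e_h$ after the deviation.

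In these cells, $x_i$ and $x_j$ have mean zero before and after the deviation. Thus (1) and (4) give

$$\tilde u_k(\rho^f)-\tilde u_k(\rho)=\kappa\sum_{h=1}^2M_{k,h}(\theta)(e_h'-e_h).$$

Using (12), (10), (5) and $|e_h'-e_h|\le2$, we obtain

$$\sum_{h=1}^2M^*_{k,h}(e_h'-e_h)\le\frac{\varepsilon_*}8+4\cdot\frac{\varepsilon_*}{32}=\frac{\varepsilon_*}4 .\tag{13}$$

**Step 4: the remaining correlation is small.** Put

$$\xi=\widehat x_{i,(g,1)}=\widehat x_{i,(g,2)},\qquad \eta^h=\widehat x_{j,(g,h)},\qquad \delta_h=\langle\xi,\eta^h\rangle-e_h .$$

Let player $i$ play $\xi$ in the single cell $(g,h)$ and keep her sign elsewhere. By (9), this preserves (C2) and changes $e_h$ by $\delta_h$. Applying (13) for $h=1$ and $h=2$ gives

$$2\delta_1\le\varepsilon_*/4,\qquad -\delta_2\le\varepsilon_*/4 .$$

Player $j$ can likewise play $\eta^h$ in the single cell $(g,h)$, which gives

$$-\delta_1\le\varepsilon_*/4,\qquad 2\delta_2\le\varepsilon_*/4 .$$

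Consequently,

$$-\varepsilon_*/4\le\delta_h\le\varepsilon_*/8\qquad(h=1,2).\tag{14}$$

**Step 5: contradiction.** Let player $i$ play an arbitrary $\xi'\in\mathcal X$ in both cells of $g$. This preserves (C2), and

$$e_h'-e_h=\langle\xi'-\xi,\eta^h\rangle+\delta_h .$$

By (13) and (14),

$$U(\xi',\eta)-U(\xi,\eta)\le\frac{\varepsilon_*}4-2\delta_1+\delta_2\le\frac78\varepsilon_* .$$

Similarly, for any $\eta'\in\mathcal Y$, player $j$ can play its two components in the two cells. This gives

$$V(\xi,\eta')-V(\xi,\eta)\le\frac{\varepsilon_*}4+\delta_1-2\delta_2\le\frac78\varepsilon_* .$$

Since $(\xi,\eta)\in\mathcal X\times\mathcal Y$, these bounds contradict Lemma 2. ∎

### D. Characterization of existence

It remains to place the labelled game inside $G$.

**Theorem 1.** *Let $G$ be a continuous game whose action sets have no isolated points. The following are equivalent.*

*(a) The game has a lexicographic potential.*

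*(b) For every non-empty compact $\mathcal C\subseteq\Delta(\mathcal A)$, there is a constrained correlated equilibrium.*

*(c) For every non-empty compact convex $\mathcal C\subseteq\Delta(\mathcal A)$, there is a constrained correlated equilibrium.*

*(d) For every non-empty compact convex $\mathcal C\subseteq\Delta(\mathcal A)$ and every $\varepsilon>0$, there is a constrained correlated $\varepsilon$-equilibrium in pure or mixed strategies.*

*If (a) fails, then there is a compact convex $\varepsilon$-unstable set for some $\varepsilon>0$.*

**Proof of Theorem 1.** Proposition 2 gives (a) ⇒ (b), and (b) ⇒ (c) ⇒ (d) is immediate. By Lemma 1, it suffices to prove the last assertion. Suppose that (a) fails, and construct $\mathcal M$ and $\varepsilon_0$ as above.

Fix a player $k$ and a small radius. Consider the open balls of this radius centered at the actions $b_k(c,x_k)$, one for each of the finitely many pairs $(c,x_k)$. Each ball is infinite, because $\mathcal A_k$ has no isolated points. We can therefore choose distinct points in these balls, and then pairwise disjoint non-empty open subsets of them.

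Each of these open subsets is a non-empty Polish space without isolated points. Every such space contains a homeomorphic copy of the Cantor set [10, Theorem 6.2], and hence of $\mathbb S\times\mathbb S$. We obtain a continuous injection

$$\iota_k:\Lambda\times\{-1,1\}\to\mathcal A_k$$

that sends $((c,r,v),x_k)$ into the ball around $b_k(c,x_k)$.

Put $\iota(\lambda,x)=(\iota_k(\lambda,x_k))_{k\in\mathcal N}$. By uniform continuity, the radius can be chosen so that

$$\big|u_k(\iota(\lambda,x))-u_k(b(c,x))\big|\le\varepsilon_0/4\qquad\text{for all }k,\ \lambda=(c,r,v),\ x.\tag{15}$$

Let $\mathcal C=\{\iota_*\rho:\rho\in\mathcal M\}$, where $\iota_*\rho$ is the image measure. By Lemma 4, this set is non-empty, compact and convex.

Take $p=\iota_*\rho\in\mathcal C$. Proposition 3 provides a player $k$ and a profitable randomized deviation. Lemma 5 in the Appendix replaces it by a Borel rule $f':\Lambda\times\{-1,1\}\to\{-1,1\}$ whose resulting distribution $\rho'$ satisfies

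$$\rho'\in\mathcal M,\qquad \bar u_k(\rho')>\bar u_k(\rho)+\varepsilon_0 .$$

Define

$$\beta_k\big(\iota_k(\lambda,x_k)\big)=\iota_k\big(\lambda,f'(\lambda,x_k)\big),$$

and let $\beta_k$ be the identity outside the image of $\iota_k$. This map is Borel, because $\iota_k$ is a homeomorphism onto a compact set. We have $z_{\beta_k,p}=\iota_*\rho'\in\mathcal C$, and (15) gives

$$u_k(z_{\beta_k,p})-u_k(p)>\varepsilon_0-2\cdot\varepsilon_0/4=\varepsilon_0/2 .$$

Thus $\mathcal C$ is $(\varepsilon_0/2)$-unstable. ∎

### E. Robustness and size of the gap

The set just constructed satisfies exact equalities, but the failure does not depend on them. Write $\|p-q\|_{\mathrm{TV}}=\sup_E|p(E)-q(E)|$, and put

$$\mathcal C^\delta=\{p\in\Delta(\mathcal A):\ \|p-q\|_{\mathrm{TV}}\le\delta\text{ for some }q\in\mathcal C\}.$$

**Corollary 1.** *Let $G$ be a continuous game with no isolated actions and no lexicographic potential. For some $\varepsilon>0$, there is a compact convex $\varepsilon$-unstable set with non-empty interior in $\Delta(\mathcal A)$ for the total variation distance.*

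**Proof of Corollary 1.** Let $\mathcal C$ be compact, convex and $2\varepsilon$-unstable, and let $\delta>0$. The set $\mathcal C^\delta$ is convex and contains a total variation ball. It is closed, because $\mathcal C$ is compact and total variation distance is jointly lower semicontinuous for weak convergence.

Let $D=\max_i(\max u_i-\min u_i)$. Given $p\in\mathcal C^\delta$, choose $q\in\mathcal C$ within distance $\delta$, and take the deviation $\beta_i$ that Definition 2 provides at $q$. Taking images does not increase total variation distance, so $z_{\beta_i,p}\in\mathcal C^\delta$. The gain at $p$ exceeds $2\varepsilon-2D\delta$. Choose $\delta=\varepsilon/(2D)$. ∎

The failure is also typical.

**Corollary 2.** *Fix at least two players and compact metric action sets without isolated points. The continuous utility profiles that admit a compact convex $\varepsilon$-unstable set for some $\varepsilon>0$ form an open dense set in the uniform norm.*

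**Proof of Corollary 2.** An $\varepsilon$-unstable set remains $(\varepsilon/2)$-unstable when utilities change by at most $\varepsilon/4$. This proves openness.

For density, let $\delta>0$. Choose a rectangle with movers 1 and 2 whose four corners are distinct and so close that $|u_1^\square|,|u_2^\square|<\delta$. By Tietze's theorem, there is a continuous $f:\mathcal A\to[-1,1]$ with $f(a^\square(x,y))=xy$. Replace $u_1$ by $u_1+\delta f$ and $u_2$ by $u_2-\delta f$. The new coefficients satisfy $u_1^\square>0>u_2^\square$, so $\{1,2\}$ is not balanced. Apply Proposition 1 and Theorem 1. ∎

For zero-sum games, the construction gives the correct order of magnitude of the worst-case gap.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $G$ be a two-player zero-sum continuous game without isolated actions, and put $J=\max_\square|u_1^\square|$.*

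*(i) Every non-empty compact feasible set has a constrained correlated $4J$-equilibrium.*

*(ii) If $J>0$, there is a compact convex $c_0J$-unstable set.*

**Proof of Theorem 2.** (i) Fix a profile $a^0$ and put $\Phi(a)=u_1(a_1,a_2^0)+u_2(a_1^0,a_2)$. When one player changes her action, the change in her utility differs from the change in $\Phi$ by at most $4J$. Take the canonical device of a maximizer of $\Phi$ over $\mathcal C$. A feasible deviation cannot increase the expectation of $\Phi$, so it gains at most $4J$.

(ii) Rescale the utilities so that $J=1$, and choose a rectangle with $u_1^\square=1$ and $u_2^\square=-1$. For $\theta=(\frac12,\theta_2)$, let $\square_1=\square$, let $\square_2$ be its reverse, and set

$$\sigma_1=5-4\theta_2,\qquad \pi_1=\frac{4\theta_2-1}{5-4\theta_2},\qquad \sigma_2=4-2\theta_2,\qquad \pi_2=\frac{1-\theta_2}{2-\theta_2}.$$

Substitution in (4) gives $M(\theta)=M^*$. The matrices of these modules do not depend on the game. Hence the finite cover in Lemma 3, its scales and prices, and $\tau$ can be chosen once for all such games.

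On the two sides of the rectangle where $y$ is fixed, the coefficients of $x$ in $u_1$ differ by 2. One of them has absolute value at least 1, so cell 0 can be chosen with $\zeta\ge1$. A single value of $\kappa$ then satisfies (8) for all these games. By (10), $\varepsilon_0$ is bounded below by a positive absolute constant, and the proof of Theorem 1 gives an $(\varepsilon_0/2)$-unstable set. Undoing the rescaling proves (ii). ∎

### F. Constraints in the mixed extension

For the mixed extension of a finite game, [5] distinguishes the law of the mixed action profile from the distribution it induces over pure profiles, and constrains only the latter. Theorem 1 shows what happens when the former is constrained.

**Corollary 3.** *Let $G$ be a finite game with at least two actions per player. Regard its mixed extension as a continuous game on $\prod_i\Delta(\mathcal A_i)$. It has a constrained correlated equilibrium for every non-empty compact convex subset of $\Delta\big(\prod_i\Delta(\mathcal A_i)\big)$ if and only if $G$ has a lexicographic potential. Otherwise, one such subset is $\varepsilon$-unstable for some $\varepsilon>0$.*

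**Proof of Corollary 3.** The simplices have no isolated points. A lexicographic potential of $G$ extends multilinearly to one of the mixed extension, and a lexicographic potential of the extension restricts to one of $G$. Apply Theorem 1. ∎

## VI. Examples

Say that a game has the *existence property* if it satisfies condition (c) of Theorem 1. With two players, only the set $\{1,2\}$ can fail to be balanced. Moreover, a function has zero coefficient on every rectangle exactly when it is additively separable. Thus a two-player continuous game without isolated actions has the existence property if and only if

$$w_1u_1(a)-w_2u_2(a)=f_1(a_1)+f_2(a_2)\tag{16}$$

for some functions $f_1,f_2$ and some weights $w_1,w_2\ge0$, not both zero.

**Example** (two games from [5]). In the game of Chicken used there, the rectangle of pure actions has $u_1^\square=u_2^\square=-\frac54$. Its mixed extension therefore has the existence property. In contrast, consider the game

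| | $L$ | $R$ |
|---|---|---|
| $U$ | $(2,2)$ | $(1,1)$ |
| $D$ | $(3,0)$ | $(0,5)$ |

which [5] uses to show non-existence under a non-convex constraint. Here $u_1^\square=-\frac12$ and $u_2^\square=\frac32$. By Corollary 3, a convex constraint on the law of the mixed profile also destroys existence, even approximately.

**Example** (dominant actions). On $[-1,1]^2$, let

$$u_1=a_1a_2+2a_1-2a_2,\qquad u_2=-u_1 .$$

The action 1 is strictly dominant for both players. Nevertheless $J=1$, so Theorem 2 gives a compact convex $c_0$-unstable set.

**Example** (Cournot duopoly). On $[0,1]^2$, let $u_i(a)=a_iP(a_1+a_2)-C_i(a_i)$, with continuous costs and twice continuously differentiable inverse demand $P$. Taking the mixed derivative in (16) gives

$$(w_1-w_2)P'(s)+(w_1a_1-w_2a_2)P''(s)=0,\qquad s=a_1+a_2 .$$

Varying $a_1$ with $s\in(0,2)$ fixed yields $(w_1+w_2)P''(s)=0$. Conversely, an affine $P$ satisfies (16) with equal weights. The duopoly therefore has the existence property exactly when inverse demand is affine.

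**Example** (pairs do not suffice). On $[0,1]^3$, let

$$u_1=a_1(a_2+a_3),\qquad u_2=a_2(a_1+a_3),\qquad u_3=a_3(2a_1+a_2).$$

Every pair of players is balanced. Balancing all three would require $w_1=w_2=w_3$ and $w_1=2w_3$, which forces $w=0$. The existence property fails, although all actions are strategic complements.

## VII. Conclusion

Among continuous games without isolated actions, the existence statement of [5] holds exactly for the lexicographic potential games, where it needs no convexity. Every other game in this class has a compact convex feasible set on which some player can always gain a fixed amount by a feasible deviation. Infinite devices, mixed strategies and a non-empty interior in total variation do not restore existence. For two-player zero-sum games in this class, the worst-case gain is proportional, up to absolute constants, to the largest interaction coefficient of a $2\times2$ subgame.

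An existence theorem for any other game in this class must therefore assume more about the feasible set than compactness and convexity. Our sets involve infinitely many linear conditions, so our results do not address finitely many constraints. They also do not address the condition of [4] that each player can restore strict feasibility alone. We have not made $c_0$ explicit, and the characterization does not cover countably infinite action sets, because the construction uses an atomless common label.

## Appendix

**Lemma 5.** *In the labelled game of Section V-C, let $\rho\in\mathcal M$, and let $f$ be a randomized deviation of player $k$ with $\rho^f\in\mathcal M$. There is a Borel map $f':\Lambda\times\{-1,1\}\to\{-1,1\}$ such that the distribution $\rho'$ obtained by replacing $x_k$ with $f'(\lambda,x_k)$ belongs to $\mathcal M$ and satisfies $\bar u_k(\rho')=\bar u_k(\rho^f)$.*

**Proof of Lemma 5.** All probabilities are taken under $\rho$. Put

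$$\bar v=\sum_{l\ge1}2^{-l}(1+v_l)/2 ,$$

which is uniform on $[0,1]$ when $v$ has law $\nu$.

Let $\varphi(c,r,v,x_k)$ be a Borel version of the conditional probability of $x_k$ given the label. By (C1), the conditional law of $v$ given $(c,r,x_k)$ has density proportional to $\varphi(c,r,\cdot,x_k)$ with respect to $\nu$. Hence $\bar v$ almost surely has a continuous conditional distribution function $H(\cdot\mid c,r,x_k)$, which can be chosen jointly Borel by Fubini's theorem. The variable

$$Z=H(\bar v\mid c,r,x_k)$$

is a Borel function of $(\lambda,x_k)$. It is uniform on $[0,1]$ and independent of $(c,r,x_k)$.

For $t\in[0,1]$, set $f_t=1$ if the fractional part of $Z+t$ is less than $(1+f)/2$, and $f_t=-1$ otherwise. Then

$$\mathbb E[f_t\mid c,r,x_k]=f,\qquad \int_0^1f_t\,dt=f,\qquad \Pr(f_t\ne f_{t'}\mid c)\le2|t-t'| .\tag{17}$$

Suppose $k$ is a mover in a cell $c\ne0$, and let $k'$ be the other mover. By (17), the function $t\mapsto\mathbb E_c[f_tx_{k'}]$ is continuous and has average $\mathbb E_c[fx_{k'}]$. It therefore takes this value at some $t(c)$. In all other cells, put $t(c)=0$. Define $f'=f_{t(c)}$ on cell $c$.

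The first identity in (17) shows that player $k$ has the same moments $\mathbb E_c[x_k]$ and $\widehat x_{k,c}$ under $\rho'$ and $\rho^f$. The choice of $t(c)$ makes the expected product of the movers' signs agree in every cell $c\neq0$. The label and the other players' signs are unchanged. Hence $\rho'$ satisfies (C1)–(C3). By (1) and the definition of cell 0, these moments also determine $\bar u_k$, so $\bar u_k(\rho')=\bar u_k(\rho^f)$. ∎
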